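# OrScale Computes a Median: What Weight Decay Does Inside a Trust Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon with weight decay keeps each weight matrix at a running *mean* of its past polar factors. OrScale divides Muon's step by the norm of the applied direction, weight decay included. We ask what this denominator does to the limit of training, and show that it replaces the mean by a clipped *geometric median*. Under additive gradient noise and vanishing steps, Muon minimizes a regularized version of any convex loss. OrScale has no such objective: on strongly convex losses with centered Gaussian noise, its layer scales can follow any prescribed inward-pointing vector field to any accuracy, so they can climb the loss or circle forever. For one layer under symmetric noise we find the exact worst case. The limiting loss is at most the *maximum* of the loss over an explicit spectral ball, and Gaussian noise can bring it arbitrarily close to that value from every initialization. For large $m\times p$ layers with $m\ge2p$, Gaussian noise can cause this ascent once its covariance has condition number of order $mp$, and not before. Deleting one cross term from the denominator restores Muon's objective. All results hold for every momentum parameter.

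## 1 Introduction

The long-run behavior of Muon (Jordan et al., 2024) has a simple description. With weight decay, each step moves the weights a little toward a scaled polar factor of the negative momentum. This is a Frank–Wolfe step, and the method optimizes the loss over a spectral-norm ball (Chen et al., 2025; Pethick et al., 2025; Sfyraki and Wang, 2025).

OrScale (Lou and You, 2026) multiplies this step by a clipped trust ratio proportional to $\|W\|_F/\|\lambda W+sQ\|_F$, where $Q$ is the polar factor. Placing the decay term $\lambda W$ in the denominator is one of its main design choices. Since the ratio is a positive scalar, one expects it to affect only the speed of each layer. Does it also change where training goes, and if so, what does OrScale optimize?

The squared denominator contains the cross term $2\lambda s\langle W,Q\rangle$. A sample whose update agrees with the current weights therefore gets a larger multiplier than one that opposes them. When the polar factor alternates between two opposite matrices, this imbalance cancels weight decay exactly along their axis. A signal that is negligible in the loss can then determine the whole motion along that axis.

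**Contributions.**

- **A median law.** For any loss and noise, the limit of a convergent run is a clipped geometric median of its polar factors (Proposition 1).
- **Arbitrary dynamics on convex losses.** Gaussian noise and an arbitrarily small convex perturbation make the layer scales follow any inward-pointing vector field (Theorem 2). In particular, OrScale can fail to converge on a strongly convex loss (Corollary 1).
- **Sharp limits on the effect.** We determine the worst limiting loss exactly (Theorem 3), and the noise anisotropy it requires up to constants (Theorem 4).
- **A repair.** Without the cross term, the trust ratio leaves Muon's objective unchanged (Theorem 1).

## 2 Background and positioning

**Implicit objectives of weight decay.** The Lion-$\mathcal K$ analysis of Chen et al. (2024) shows that an update by the gradient of a convex function, combined with weight decay, regularizes the loss by the convex conjugate. Chen et al. (2025) apply it to Muon, and Wang et al. (2026) give a related description for Newton–Schulz updates. Xie and Li (2024) characterize the limits of AdamW, and Wang and Aitchison (2024) read its weights as a moving average. Our Theorem 1 is a baseline in this tradition. It combines the Lion-$\mathcal K$ objective with the equivalence of perturbation and regularization (Abernethy et al., 2014).

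**Trust-ratio optimizers.** LARS and LAMB (You et al., 2017; 2020) introduced the ratio, and Gitman et al. (2018) studied proportional updates on convex functions. The main rate of Lou and You (2026) sets $\lambda=0$, and their extension treats $\lambda>0$ as a correction to the constants. Their bound has a noise floor and does not describe the dynamics below it, which is our subject.

**Counterexamples and universality.** The standard failures of Adam and sign methods use skewed or state-dependent noise, or nonsmooth losses (Reddi et al., 2018; Karimireddy et al., 2019). Apte (2026) shows that constant weight decay can keep Muon from the unconstrained minimizer. Our examples use additive centered Gaussian noise, and Muon converges on each of them. Theorem 2 is in the spirit of embedding results for competing species (Smale, 1976) and for games (Andrade et al., 2021). We know of no earlier such result, or exact worst-case limit, for a trust-ratio method.

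**Borrowed tools.** Normalized steps toward samples are a known way to compute geometric medians (Cardot et al., 2013). We use the fact behind the median's breakdown point: an atom of mass one half cannot be outvoted (Lopuhaä and Rousseeuw, 1991). The passage to an ODE is standard stochastic approximation (Benaïm, 1999). Decorrelating the step size from the sample is also the remedy of AdaShift (Zhou et al., 2019).

## 3 Deriving the median law

**Notation.** There are $h$ layers $W_\ell\in\mathbb R^{m_\ell\times p_\ell}$, transposed if necessary so that $m_\ell\ge p_\ell$. We drop $\ell$ when discussing one layer. Write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $(A,B)=\langle A,B\rangle/p$ and $|A|=(A,A)^{1/2}$. A *frame* is a matrix with orthonormal columns, so $|V|=1$ for every $m\times p$ frame $V$.

From stochastic gradients $G_t$ and zero initial momentum, OrScale forms
$$M_t=\mu M_{t-1}+G_t,\qquad \widetilde M_t=\mu M_t+G_t,\qquad Q_t=\operatorname{Ortho}(\widetilde M_t),$$
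$$W_{t+1}=W_t-\eta_t\operatorname{clip}\Big(\frac{\|W_t\|_F}{c\,\|\lambda W_t+sQ_t\|_F},\,r_{\min},\,r_{\max}\Big)(\lambda W_t+sQ_t).$$
We use the exact polar factor and omit the numerical floor. The constants $\mu\in[0,1)$, $\lambda,s_\ell,c_\ell>0$ and $0<r_{\min}\le r_{\max}$ are fixed, with $c_\ell\lambda r_{\min}<1$.

### 3.1 The derivation

Put $X=\lambda W/s$, $V_t=-Q_t$ and $\gamma_t=\lambda\eta_t$. The update becomes
$$X_{t+1}=X_t+\gamma_t\Psi(X_t,V_t),\qquad \Psi(X,V)=w(X,V)\,(V-X),\tag{1}$$
$$w(X,V)=\operatorname{clip}\Big(\frac{|X|}{c\lambda\,|V-X|},\,r_{\min},\,r_{\max}\Big),\tag{2}$$
with $w(V,V)=r_{\max}$. Muon is (1) with $w\equiv1$. We regard the loss as a function of $X$, since this rescaling does not affect polar factors.

Let $\mathcal B=\{X:\|X_\ell\|_{\rm op}\le1\text{ for all }\ell\}$. We assume $X_0\in\mathcal B$ and $\gamma_tr_{\max}\le1$, so the iterates stay in $\mathcal B$. Define
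$$\kappa=c\lambda r_{\max},\qquad \alpha=\frac{c\lambda r_{\min}}{1-c\lambda r_{\min}},\qquad \beta=\frac{\kappa}{1+\kappa}.$$
Since $1-|X|\le|V-X|\le1+|X|$, the clip is inactive for every $V$ when $\alpha\le|X|\le\beta$. In that range,
$$\Psi(X,V)=\frac{|X|}{c\lambda}\,e_V,\qquad e_V=\frac{V-X}{|V-X|}.\tag{3}$$
Every sample pulls with the same force, whatever its distance.

**Proposition 1 (Median law).** *Let $V_t$ be any sequence of frames, let $\sum_t\gamma_t=\infty$, and suppose $X_t\to X_\infty$. Let $\nu$ be any weak limit point of $\sum_{t<T}\gamma_t\delta_{V_t}/\sum_{t<T}\gamma_t$. For Muon, $X_\infty$ is the mean of $\nu$. For OrScale, it minimizes $Y\mapsto\int J(|Y-V|)\,d\nu(V)$, where*
$$J'(d)=\operatorname{clip}\big(|X_\infty|/(c\lambda),\ r_{\min}d,\ r_{\max}d\big).$$
*If $\alpha\le|X_\infty|\le\beta$, it is a geometric median of $\nu$: it minimizes $\int|Y-V|\,d\nu(V)$.*

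### 3.2 The resulting cancellation

Suppose $V_t=\pm U$ with fair signs and $X_t=x_tU$. Muon shrinks $x_t$ by the factor $1-\eta_t\lambda$ on average. For $\alpha\le x_t\le\beta$, OrScale gives
$$x_{t+1}=x_t(1\pm\eta_t/c).$$
The decay coefficient has disappeared, and $x_t$ has no drift. Every point between two equal atoms is a median.

The polar map is essential here. LARS normalizes $G+\lambda W$, whose mean and median coincide under symmetric noise. The law of $\operatorname{Ortho}(G)$ need not be symmetric about its mean.

## 4 Convergence theory

Proofs are in Appendix A. We assume the following.

- **(A1)** $f$ is convex on $\mathcal B$ and $C^1$ near it.
- **(A2)** $G_t=\nabla f(X_t)+\xi_t$, where the $\xi_t$ are i.i.d. with a density and a finite second moment.
- **(A3)** $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.

The normalized momentum $(1-\mu)\widetilde M_t$ weights $G_{t-j}$ by $\omega_0=1-\mu^2$ and $\omega_j=(1-\mu)\mu^{j+1}$ for $j\ge1$. These weights sum to one, and the stationary noise is $\zeta=\sum_{j\ge0}\omega_j\xi_{-j}$. The *mean flow* is $\dot X=H(X)$, where
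$$H_\ell(X)=\mathbb E\,\Psi_\ell\big(X_\ell,-\operatorname{Ortho}(\nabla_\ell f(X)+\zeta_\ell)\big).$$

A *complete solution* is one that is defined and lies in $\mathcal B$ for all real times. A *trap* is a set $\{X\in\mathcal B:g_1(X),\dots,g_n(X)\le0\}$, with $g_i\in C^1$, such that $\langle\nabla g_i,H\rangle<0$ at each of its points where $g_i=0$.

**Lemma 1 (Averaging).** *Assume (A1)–(A3), and let the multipliers be any continuous functions of $(X,V)$ with values in $[r_{\min},r_{\max}]$.*

*(a) Almost surely, every limit point of $(X_t)$ lies on a complete solution. If $X_t$ converges, its limit is a zero of $H$.*

*(b) Start a run at index $t_0$ of the schedule, from a point of a trap where all $g_i<0$. The probability that it stays in the trap forever tends to one as $t_0\to\infty$.*

We begin with the baseline. Let $\phi_\ell(Z)=\mathbb E\|Z-\zeta_\ell\|_*-\mathbb E\|\zeta_\ell\|_*$, and let $\mathcal R(X)=\sum_\ell\phi_\ell^*(X_\ell)$ be the sum of the convex conjugates.

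**Theorem 1 (Weight-only multipliers preserve the objective).** *Assume (A1)–(A3). Replace (2) by continuous multipliers $w_\ell(X)\in[r_{\min},r_{\max}]$ that depend on the weights alone. Almost surely, every limit point minimizes $f+\mathcal R$. If the noise is symmetric, then $\limsup_tf(X_t)\le f(0)$.*

This covers Muon. It also covers OrScale once its denominator is replaced by
$$c\,\sqrt{\lambda^2\|W\|_F^2+s^2p},\tag{4}$$
which deletes only the cross term.

To describe what the cross term permits, call a column *idle* if the loss does not depend on it. Given frames $U_\ell$, write $X_\ell=x_\ell U_\ell+Y_\ell$ with $x_\ell=(X_\ell,U_\ell)$. We call $x\in\mathbb R^h$ the vector of *layer scales*.

**Theorem 2 (OrScale can follow any flow).** *Let $f_0$ satisfy (A1) and have $k_\ell$ idle columns in layer $\ell$, with $q_\ell=k_\ell/p_\ell\in(0,1)$. Fix any frames $U_\ell$ and any box*
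$$K=\prod_\ell[x_\ell^-,x_\ell^+],\qquad \alpha_\ell/\sqrt{q_\ell}<x_\ell^-<x_\ell^+<\beta_\ell.$$
*Let $b:K\to\mathbb R^h$ be continuous and point strictly inward on every face. For every $\delta>0$ there are*

- *a loss $f$, strongly convex on $\mathcal B$, with $\|f-f_0\|_{C^2(\mathcal B)}\le\delta$,*
- *centered nondegenerate Gaussian noise, and*
- *numbers $\epsilon>0$ and $\rho\in(0,\delta]$,*

*such that $\mathcal T=\{X\in\mathcal B:x\in K,\ |Y_\ell|\le\rho\text{ for all }\ell\}$ is a trap for OrScale, contains every complete solution, and satisfies*
$$\|\dot x-\epsilon\,b(x)\|_\infty\le\epsilon\delta\quad\text{on }\mathcal T.$$
*Hence, for every initialization in $\mathcal B$ and every schedule satisfying (A3), the iterates approach $\mathcal T$ almost surely.*

The field $b$ need have no relation to $f_0$. The condition on the box is mild. With the default clip band $(0.1,5)$ and $c\lambda\le0.005$, we have $\beta/\alpha>48$, so one idle column suffices for $2\le p\le2048$.

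**Corollary 1 (No implicit objective).** *Take two $2\times2$ layers with $\beta_\ell>\sqrt2\,\alpha_\ell$. There are a smooth strongly convex loss, Gaussian noise and an open set of initializations from which OrScale fails to converge, with probability tending to one as $t_0\to\infty$. On the same instance, Muon converges almost surely to a single point that does not depend on the initialization.*

The next result measures how much loss the median can cost. Put
$$\mathcal M_f(r)=\max_{\|X\|_{\rm op}\le r}f(X).$$

**Theorem 3 (Exact worst case).** *Consider OrScale on one layer, under (A1)–(A3).*

*(a) For every symmetric noise law, $\limsup_tf(X_t)\le\mathcal M_f(\beta)$ almost surely.*

*(b) Let $f_0$ satisfy (A1) and have an idle fraction $q\in(0,1)$ with $\alpha<\beta\sqrt q$. For every $\delta>0$ there are a loss $f$ and Gaussian noise as in Theorem 2 such that, from every initialization in $\mathcal B$,*
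$$\liminf_tf(X_t)\ge\mathcal M_f(\beta)-\delta\quad\text{almost surely.}$$

Muon's bound in Theorem 1 is $\mathcal M_f(0)$. OrScale can instead end up *maximizing* the loss over the ball of radius $\beta$. Under the calibration of Lou and You, $c\lambda\approx|X_0|$ for small initial weights, so $\beta\approx r_{\max}|X_0|$. At the default clip this is five times the initial root-mean-square singular value.

**Theorem 4 (Anisotropy threshold).** *Consider OrScale on one $m\times p$ layer, under (A1)–(A3), with centered Gaussian noise whose covariance has condition number $\chi$.*

*(a) Almost surely $\limsup_tf(X_t)\le\mathcal M_f(\min\{\beta,\beta'\})$, where*
$$\beta'=(1+2\kappa)^3\Big(\frac3p+\sqrt{\frac{12\chi}{p\,(m-p+1)}}\Big).$$

*(b) Suppose $\alpha<\beta$. For every $\delta>0$ there is a constant $C$, independent of $m\ge p\ge2$, with the following property. Some nonzero linear loss and some noise with $\chi\le Cmp$ have a trap, with nonempty interior, on which $f\ge(1-\delta)\mathcal M_f(\beta)$.*

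For $m\ge2p\to\infty$, the worst-case radius thus tends to zero if $\chi=o(mp)$, and is nearly $\beta$ if $\chi=Cmp$. At this threshold a single noise direction can carry as much variance as all the others together.

## 5 Discussion and conclusion

A trust ratio that depends only on the weights changes how fast each layer approaches Muon's limit. Once the denominator includes the alignment between weights and polar factor, it changes the limit too, and can remove it altogether.

The denominator (4) avoids this at no extra cost. It keeps the weight-norm numerator and can be calibrated in the same way. It also makes $1/(c\lambda)$ a true upper bound on the unclipped ratio. For the original denominator that value is only the limit as $\|W\|_F\to\infty$, a regime that iterates in $\mathcal B$ never reach.

**Limitations.** We report no experiments and do not claim that these failures occur in language-model training. The constructions use large, strongly anisotropic noise, and the strongly convex losses are ill-conditioned. Theorem 4(a) shows that anisotropy is necessary for the ascent in wide layers. We assume additive noise, exact polar factors and fixed calibration constants. Theorem 2 steers one scale per layer, not every weight.

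## Appendix A Proofs

We write $\bar w=\mathbb Ew\ge r_{\min}$ and use one elementary principle repeatedly.

**(P)** If $g:\mathbb R\to\mathbb R$ is bounded and differentiable, and $\dot g$ is at most a negative constant whenever $g\ge a$, then $g<a$ always. Otherwise $g$ would be unbounded in backward time.

### A.1 The median law and averaging

*Proof of Proposition 1.* The sums $\sum_{t<T}\gamma_t\Psi(X_t,V_t)=X_T-X_0$ are bounded, and $\Psi$ is uniformly continuous. Hence $\int\Psi(X_\infty,V)\,d\nu=0$. For Muon this identifies the mean.

For OrScale, $J'$ is nonnegative and nondecreasing, so $J(|Y-V|)$ is convex in $Y$. Its gradient at $X_\infty$ in the inner product $(\cdot,\cdot)$ is $-\Psi(X_\infty,V)$, which proves minimality. If $\alpha\le|X_\infty|\le\beta$, then (3) gives $\int e_V\,d\nu=0$, the optimality condition for a geometric median. ∎

Since $0\le J''\le r_{\max}$ and $J'(0)=0$, the same representation shows that $\Psi$ is $r_{\max}$-Lipschitz in $V$. It also shows that $|\Psi(X,V)|$ is nondecreasing in $|V-X|$.

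*Proof of Lemma 1.* Index the noise by $\mathbb Z$ and use it to drive all runs, from all starting indices and points. The update direction is $g(X_t,Z_t)$, where
$$g(X,Z)=\Psi\big(X,-\operatorname{Ortho}(\nabla f(X)+Z)\big),\qquad Z_t=(1-\mu)\widetilde M_t-\nabla f(X_t).$$

**Step 1 (finite memory).** Put $\zeta_t^n=\sum_{j<n}\omega_j\xi_{t-j}$ and $T_t^n=\sum_{j\ge n}\omega_j\|\xi_{t-j}\|$. Since $\gamma_t\to0$ and $\nabla f$ is uniformly continuous,
$$\|Z_t-\zeta_t^n\|\le T_t^n+o(1)\quad\text{as }t-t_0\to\infty,$$
uniformly over runs.

**Step 2 (freezing the state).** Let $o_\varrho(X,Z)$ be the largest change in $g$ when each argument moves by less than $\varrho$. The function $g$ is bounded. It is almost surely continuous at $(X,\zeta)$, because $\zeta$ has a density. So $H$ is continuous, and by compactness $\sup_X\mathbb E\,o_\varrho(X,\zeta)\to0$ as $\varrho\to0$.

Given $\delta$, choose $\varrho$ with $\sup_X\mathbb E\,o_{2\varrho}(X,\zeta)\le\delta$, a finite $\varrho/2$-net of $\mathcal B$, and $n$ with $\mathbb ET^n_t\le\delta\varrho$. If $X_t$ is within $\varrho$ of a net point $X^\circ$ and $t-t_0$ is large, then
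$$\|g(X_t,Z_t)-g(X^\circ,\zeta_t^n)\|\le o_\varrho(X^\circ,\zeta_t^n)+CT_t^n/\varrho.$$
The right side has mean $O(\delta)$, and $\mathbb Eg(X^\circ,\zeta_t^n)=H(X_t)+O(\delta)$.

**Step 3 (summing the noise).** Let $A_t$ be $g(X^\circ,\zeta_t^n)$, $o_\varrho(X^\circ,\zeta_t^n)$ or $T_t^n$. In each case $\sum_t\gamma_t(A_t-\mathbb EA_t)$ converges almost surely. For the first two, split the sum by residues modulo $n$ into series with independent terms and summable variances. For the third, argue for each lag $j$, and sum over lags using Doob's inequality and dominated convergence.

**Step 4 (conclusion).** Interpolate the runs linearly on the clock $\sum_{i<t}\gamma_i$. Cut a window of bounded length into pieces on each of which the run stays within $\varrho$ of one net point. Steps 2–3 show that, as the window moves to infinity, the increment over it is $\int H(X)\,d\tau+O(\delta)+o(1)$. Any fixed number of initial steps has vanishing total weight. Letting $\delta\to0$ along a sequence, almost surely every uniform limit of such windows solves the mean flow.

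Part (a) now follows from Arzelà–Ascoli. For (b), suppose the runs for infinitely many $t_0$ leave the trap. Their speed is bounded, so short windows ending at the first exit converge along a subsequence. The limit is a solution that reaches some $g_i=0$ from within the trap, which is impossible. ∎

### A.2 Proof of Theorem 1

Write $G=\nabla f(X)$. The mean flow is $\dot X_\ell=w_\ell(\bar V_\ell-X_\ell)$, where $\bar V_\ell=\nabla\phi_\ell(-G_\ell)$ minimizes $\langle G_\ell,\cdot\rangle+\phi_\ell^*$. Along a complete solution,
$$X_\ell(\tau)=\int_{-\infty}^\tau w_\ell(\sigma)\,e^{-\int_\sigma^\tau w_\ell}\,\bar V_\ell(\sigma)\,d\sigma,$$
and the weights integrate to one. Let $R_\ell(\tau)$ be the same average of the bounded continuous function $\phi_\ell^*(\bar V_\ell)=-\langle G_\ell,\bar V_\ell\rangle-\phi_\ell(-G_\ell)$. Jensen's inequality gives $R_\ell\ge\phi_\ell^*(X_\ell)$.

Put $\mathcal E=f(X)+\sum_\ell R_\ell-\min(f+\mathcal R)\ge0$. Then
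$$\dot{\mathcal E}=-\sum_\ell w_\ell\big[\langle G_\ell,X_\ell\rangle+R_\ell-\langle G_\ell,\bar V_\ell\rangle-\phi_\ell^*(\bar V_\ell)\big].$$
Each bracket is nonnegative by the minimality of $\bar V_\ell$. Comparing $\bar V$ with a minimizer of $f+\mathcal R$ and using convexity of $f$, the brackets sum to at least $\mathcal E$. So $\dot{\mathcal E}\le-r_{\min}\mathcal E$, and (P) gives $\mathcal E\equiv0$. Lemma 1(a) proves the first claim.

Since $\phi_\ell(0)=0$, we have $\mathcal R\ge0$. Under symmetric noise $\phi_\ell$ is even, so $\mathcal R(0)=0$. Every minimizer of $f+\mathcal R$ therefore has $f\le f(0)$. ∎

### A.3 A three-atom law

Fix one layer and a frame $U=U_1+U_2$. Here $U_2$ keeps $k=qp$ of the columns and $U_1$ keeps the rest. Write
$$X=xU+Y=uU_1+vU_2+Z,\qquad Z\perp U_1,U_2.$$
For $\vartheta\in\mathbb R$ and $z\sim N(0,1)$, define
$$V^\vartheta=-\operatorname{sign}(z)\,U_1-\operatorname{sign}(z-\vartheta)\,U_2,\qquad H^\vartheta(X)=\mathbb E\,\Psi(X,V^\vartheta).$$
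Let $\pi=\mathbb P(0<z<|\vartheta|)$ and $U'=U_2-U_1$. For $\vartheta\ge0$, the atoms $U,U',-U$ have masses $\frac12,\pi,\frac12-\pi$. For $\vartheta\le0$, their negatives have these masses. The points $\pm U'$ are off the line $\mathbb RU$.

**Lemma 2 (Response to the threshold).** *Suppose $\alpha<\beta$. Along $\dot X=H^\vartheta(X)$ the following hold, with constants that are uniform in $m$, $p$, and $q$ in compact subsets of $(0,1)$.*

*(i) If $\vartheta\ge0$ and $\alpha\le|X|\le\beta$, then $\frac d{d\tau}|U-X|\le0$, with equality only if $\vartheta=0$ and $Y=0$. If also $|Y|$ is small, the derivative is at most $-c_1\pi$, where $c_1>0$.*

*(ii) If $\vartheta\le0$ and $X$ is near $\{xU:\alpha\le x\le\beta\}$, then $\frac d{d\tau}|U+X|\le-c_1\pi$.*

*(iii) Everywhere, $\dot Y=-\bar wY+O(|\vartheta|)$. For $x$ in a compact subset of $(\alpha,\beta)$,*
$$\dot x=g_{\operatorname{sign}\vartheta}(x)\,\vartheta+O(\vartheta^2+|Y|^2),$$
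*where $g_+$ and $g_-$ are continuous and positive.*

*Proof.* (i) By (3), the rate of decrease is
$$(H^\vartheta,e_U)=\frac{|X|}{c\lambda}\Big[(\tfrac12-\pi)\big(1+(e_{-U},e_U)\big)+\pi\big(1+(e_{U'},e_U)\big)\Big].$$
The first term vanishes only if $Y=0$. Near the line $\mathbb RU$, the coefficient of $\pi$ in the second term is bounded below.

(ii) The atom $-U$ is the farthest from $X$, so it exerts the largest force, and it has mass $\frac12$. Hence
$$(H^\vartheta,e_{-U})\ge\pi\,|\Psi(X,-U)|\,\big(1-|(e_{-U'},e_{-U})|\big)\ge c_1\pi.$$

(iii) Only the atom of mass $\pi$ has a component orthogonal to $U$. This gives the formula for $\dot Y$. For small $Y$, (3) yields
$$(H^0,U)=\frac{|X|}{2c\lambda}\Big[\frac{1-x}{\sqrt{(1-x)^2+|Y|^2}}-\frac{1+x}{\sqrt{(1+x)^2+|Y|^2}}\Big]=O(|Y|^2).$$
A threshold of sign $\pm$ moves the mass $\pi=\varphi(0)|\vartheta|+O(\vartheta^2)$ from $\mp U$ to $\pm U'$, where $\varphi$ is the normal density. The claim follows with
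$$g_\pm(x)=\varphi(0)\,\frac{x}{c\lambda}\,\big(1\pm(e_{\pm U'},U)\big)>0,$$
evaluated at $X=xU$. ∎

**Lemma 3 (Gaussian realization).** *Let $\vartheta$ range over a bounded set, and let*
$$M=a^{-1}(zU_1+N_1)+a\big((z-\vartheta)U_2+N_2\big),$$
*where $N_i$ is random and supported on the columns of $U_i$. If $a$, $\mathbb E|N_1|$ and $\mathbb E|N_2|$ tend to zero, then $\mathbb E|\operatorname{Ortho}(M)+V^\vartheta|\to0$, uniformly in $\vartheta$, $m$ and $p$.*

*Proof.* Split $\operatorname{Ortho}(M)=Q_1+Q_2$ and $-V^\vartheta=P_1+P_2$ by columns. Since $|P_i|=|Q_i|$, we have $(P_i-Q_i,P_i)=\frac12|P_i-Q_i|^2$. The polar factor maximizes $(\cdot,M)$ over frames. Comparing it with $P_1+P_2$ gives
$$\tfrac12|z|\,|P_1-Q_1|^2\le2|N_1|+2a^2\big(|z-\vartheta|+|N_2|\big).$$
Thus $|P_1-Q_1|\to0$ in probability.

Projecting $P_2$ off the range of $Q_1$ moves it by at most $|P_1-Q_1|$. A nearest set of orthonormal columns $P_2'$ to this projection can be chosen orthogonal to $Q_1$, and it satisfies $|P_2'-P_2|\le2|P_1-Q_1|$. Comparing with $Q_1+P_2'$ gives
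$$|z-\vartheta|\,\big(\tfrac12|P_2-Q_2|^2-2|P_1-Q_1|\big)\le2|N_2|.$$
So $|P_2-Q_2|\to0$ in probability. Both differences are bounded, and no estimate involves the dimensions. ∎

### A.4 Proof of Theorem 2 and Corollary 1

In each layer, let $U_2$ occupy the idle columns. Shrink $\delta$ below the inward component of $b$ on every face.

**Step 1 (the control).** Compose $b_\ell(x)/g_{\operatorname{sign}b_\ell(x)}(x_\ell)$ with the projection onto $K$, and mollify. This gives a smooth bounded $\theta:\mathbb R^h\to\mathbb R^h$ and a small $c_0>0$ such that

- $|g_{\operatorname{sign}\theta_\ell}(x_\ell)\,\theta_\ell(x)-b_\ell(x)|\le\delta/2$ on $K$;
- $\theta_\ell\ge c_0$ when $x_\ell\le x_\ell^-+c_0$;
- $\theta_\ell\le-c_0$ when $x_\ell\ge x_\ell^+-c_0$.

In each layer pick $\alpha/\sqrt q<l_0<l<x^-$. Take a smooth nonincreasing $B$ that is positive on $(-\infty,l)$ and zero on $[l,\infty)$. Make $B(l_0)$ so large that, under $H^{B(v)}$, the derivative $\dot v$ exceeds a positive constant whenever $v\le l_0$. This is possible because the $U_2$-coefficient of $V^\vartheta$ equals $1$ with probability tending to one as $\vartheta\to\infty$. With $u=(u_1,\dots,u_h)$, set
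$$\vartheta_\ell(X)=B_\ell(v_\ell)+\epsilon\,\theta_\ell(u).$$

**Step 2 (loss and noise).** Split $X=X^{\rm act}+X^{\rm idle}$ by columns. For small $a>0$, define
$$f=f_0-a\sum_\ell k_\ell\Big[\int_0^{v_\ell}B_\ell+\epsilon\,v_\ell\,\theta_\ell(u)\Big]+\frac{a^{1/2}}2\|X^{\rm act}\|_F^2+\frac{a^{5/4}}2\|X^{\rm idle}\|_F^2.$$
The terms $-\int B_\ell$ are convex. On $\mathcal B$, the terms containing $\theta$ have second derivative in a direction $\Delta$ bounded by
$$Ca\big(\|\Delta^{\rm act}\|_F^2+\|\Delta^{\rm act}\|_F\|\Delta^{\rm idle}\|_F\big).$$
The two quadratic terms dominate this, since $a\ll a^{1/2}$ and $a^2\ll a^{1/2}a^{5/4}$. So $f$ is strongly convex on $\mathcal B$, and $\|f-f_0\|_{C^2(\mathcal B)}\to0$ as $a\to0$.

For centered Gaussian noise, $\zeta$ has the law of $\|\omega\|_2\,\xi$. We may therefore choose the noise so that
$$\zeta_\ell=z_\ell\,(a^{-1}U_1+aU_2)+a^2\,\Xi_\ell/\sqrt{m_\ell},\tag{5}$$
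where the $z_\ell$ and the entries of the $\Xi_\ell$ are independent standard normals.

The gradient of $f$ is bounded on the active columns and equals $-a\vartheta_\ell U_2+O(a^{5/4})$ on the idle ones. Lemma 3 therefore applies, uniformly on $\mathcal B$. Since $\Psi$ is Lipschitz in $V$, for each $\epsilon$ we can choose $a$ so small that
$$|H_\ell(X)-H^{\vartheta_\ell(X)}(X_\ell)|\le\epsilon^2\quad\text{on }\mathcal B.\tag{6}$$

**Step 3 (the flow at $\epsilon=0$).** In the limit the layers decouple into $\dot X=H^{B(v)}(X)$. We claim that every complete solution lies in $S=\{xU:l\le x\le\beta\}$.

First, for all $X$ and all frames $V,V'$,
$$\frac{w(X,V)}{w(X,V')}\le\frac{1+\beta}{1-\beta}=1+2\kappa.\tag{7}$$
For $|X|\le\beta$, this follows from $1-|X|\le|V-X|\le1+|X|$, because clipping cannot increase the ratio of a larger value to a smaller one. For $|X|>\beta$, every multiplier is at least $\beta/(c\lambda(1+\beta))=r_{\max}(1-\beta)/(1+\beta)$. By (7), any fair sign $\varsigma$ satisfies $|\mathbb E[w\varsigma]|\le\beta\bar w$.

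Now apply (P) four times.

- From $\dot Z=-\bar wZ$ we get $Z=0$.
- From $\frac d{d\tau}(v-u)=-\bar w(v-u)+2\pi\,w(X,U')$ we get $u\le v$.
- The $U_1$-coefficient of $V^\vartheta$ is a fair sign, so $|u|\le\beta$.
- The $U_2$-coefficient is fair when $v\ge l$, so $v\le\beta$. Also $v\ge l_0$, by Step 1.

Hence $\alpha\le\sqrt q\,l_0\le|X|\le\beta$. By Lemma 2(i), $|U-X|$ is nonincreasing, with negative derivative outside $S$.

From $u\le v$ and $Z=0$ we get $|U-X|\ge1-v$ and $|U+X|\le1+v$. So, for $v\ge l$,
$$\dot v=\frac{|X|}{2c\lambda}\Big[\frac{1-v}{|U-X|}-\frac{1+v}{|U+X|}\Big]\le0.$$
Thus $\Lambda=|U-X|+\max\{v,l\}-1$ is nonnegative and nonincreasing, and it vanishes exactly on $S$.

Since $|U-X|$ is bounded and monotone, its derivative tends to zero along some sequence $\tau_n\to-\infty$. By compactness, $X(\tau_n)$ approaches $S$, so $\Lambda(\tau_n)\to0$. Therefore $\Lambda\equiv0$, which proves the claim.

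**Step 4 (entering the box).** By (6), Step 3 and Arzelà–Ascoli, all complete solutions of the true mean flow lie within $o(1)$ of $\prod_\ell S_\ell$ as $\epsilon\to0$. Along them, in each layer, the quantities $x$, $u$, $v$, $1-|U-X|$ and $|U+X|-1$ agree up to $o(1)$.

Suppose $1-|U-X|\le x^-+c_0/2$. Then $\vartheta\ge c_0\epsilon$ and $\alpha<|X|<\beta$. By Lemma 2(i) and (6), $|U-X|$ decreases at a rate of order at least $\epsilon$. By (P), this case never occurs.

Suppose $|U+X|-1\ge x^+-c_0/2$. Then $B(v)=0$ and $\vartheta\le-c_0\epsilon$, and Lemma 2(ii) excludes this case in the same way. So along complete solutions, $x\in K$ and every $B_\ell(v_\ell)$ vanishes.

**Step 5 (following the field).** Wherever $B(v)=0$, Lemma 2(iii) and (6) give
$$\tfrac d{d\tau}|Y|\le-r_{\min}|Y|+C\epsilon.$$
Set $\rho=2C\epsilon/r_{\min}$. By (P), every complete solution lies in $\mathcal T$.

On $\mathcal T$, both $u$ and $v$ equal $x+O(\epsilon)$. Hence $B_\ell(v_\ell)=0$, and
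$$\dot x_\ell=\epsilon\,g_{\operatorname{sign}\theta_\ell}(x_\ell)\,\theta_\ell(x)+O(\epsilon^2).$$
For small $\epsilon$, this is within $\epsilon\delta$ of $\epsilon b_\ell(x)$. The flow thus points strictly inward on the faces of $K$ and on $|Y_\ell|=\rho$, so $\mathcal T$ is a trap. Lemma 1(a) gives the statement about the iterates. ∎

*Proof of Corollary 1.* Take $f_0=0$ and $q_\ell=\frac12$. Choose a closed annulus in the interior of $K$. Let $b$ point inward on the faces of $K$, have positive angular velocity on the annulus, and point into the annulus on both boundary circles.

For small $\delta$, the part of $\mathcal T$ over the annulus is a trap containing no zero of $H$. By Lemma 1(b), runs started inside it remain there with probability tending to one. By Lemma 1(a), they then almost surely do not converge. For Muon, $f+\mathcal R$ has a unique minimizer, and Theorem 1 applies. ∎

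### A.5 Proof of Theorem 3

(a) Let $G=\nabla f(X)$, $V_\pm=-\operatorname{Ortho}(G\pm\zeta)$ and $w_\pm=w(X,V_\pm)$. The polar map is odd. It is also monotone, being a subgradient of the nuclear norm. Hence $\langle G,V_++V_-\rangle\le0$. From
$$w_+V_++w_-V_-=\tfrac{w_++w_-}2(V_++V_-)+\tfrac{w_+-w_-}2(V_+-V_-)$$
we get $\langle G,w_+V_++w_-V_-\rangle\le|w_+-w_-|\,\|G\|_*$.

Suppose $r\in[0,1]$ satisfies
$$\mathbb E|w_+-w_-|\le2r\,\bar w\quad\text{for all }X\in\mathcal B.\tag{8}$$
By symmetry of $\zeta$ and convexity of $f$, the mean flow then satisfies
$$\dot f\le\bar w\,\langle G,\ r\operatorname{Ortho}(G)-X\rangle\le\bar w\,\big(\mathcal M_f(r)-f(X)\big).$$
By (P) and Lemma 1(a), $\limsup_tf(X_t)\le\mathcal M_f(r)$. Inequality (7) gives (8) with $r=\beta$.

(b) The convex function $f_0$ attains its maximum over the ball of radius $\beta$ at an extreme point $\beta U$, where $U$ is a frame. Apply Theorem 2 with this $U$, a short interval $K$ just below $\beta$, any inward field, and a small tolerance. All limit points then lie as close to $\beta U$ as we wish, and $f$ is as close to $f_0$ as we wish. ∎

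### A.6 Proof of Theorem 4

(a) We verify (8) with $r=\beta'$.

**Step 1 (sensitivity of the multiplier).** For fixed $X$, the multiplier is a function of $y=(X,V)\in[-|X|,|X|]$ through $d^2=1+|X|^2-2y$. Where it is unclipped, $|X|\le\kappa d$ and $d\ge1-|X|$. Hence
$$\partial_y\log w=d^{-2}\le(1+\kappa)^2.$$
The proof of (7) covers this whole interval, so $w$ is $(1+2\kappa)^3\bar w$-Lipschitz in $y$. With $M=G+\zeta$, it therefore suffices to find a constant $y_0$ such that
$$\mathbb E\,|\langle X,\operatorname{Ortho}(M)\rangle-y_0|\le3+\sqrt{12\chi p/(m-p+1)}.\tag{9}$$

**Step 2 (small singular values).** Let $\sigma^2I\preceq\operatorname{Cov}\zeta\preceq\chi\sigma^2I$. Put
$$\varrho^2=\sigma^2(m-p+1)/p,\qquad s_i^2=\sigma_i(M)^2+\varrho^2,\qquad \Gamma=\sum_is_i^{-2}.$$
We claim that $\mathbb E\Gamma\le3/\varrho^2$. This is immediate for $p\le2$.

Otherwise, delete two columns of $M$ to obtain $M'$. By interlacing,
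$$\Gamma\le2/\varrho^2+\operatorname{tr}(M'^\top M')^{-1}=2/\varrho^2+\sum_jd_j^{-2},$$
where $d_j$ is the distance from column $j$ of $M'$ to the span of the others.

Write $\zeta$ as an isotropic Gaussian of variance $\sigma^2$ plus an independent remainder. Given the remainder and the other columns, $d_j^2/\sigma^2$ is noncentral chi-squared with $m-p+3$ degrees of freedom. So $\mathbb Ed_j^{-2}\le1/(\sigma^2(m-p+1))$, and the claim follows.

**Step 3 (smoothing the polar factor).** Let $Q_\varrho=M(M^\top M+\varrho^2I)^{-1/2}$. Then $\|\operatorname{Ortho}(M)-Q_\varrho\|_*\le\varrho^2\Gamma$, which has mean at most $3$.

The matrix $Q_\varrho$ is the top block of the polar factor of $\binom{M}{\varrho I}$, whose singular values are the $s_i$. In singular bases, the derivative of the polar map in a direction $A$ has entries
$$\frac{A_{ij}-A_{ji}}{s_i+s_j}\quad(i\le p),\qquad\qquad \frac{A_{ij}}{s_j}\quad(i>p).$$
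This derivative is self-adjoint, and the squares of these entries sum to at most $4\|A\|_{\rm op}^2\Gamma$. Taking $A=\binom X0$ gives $\|\nabla_M\langle X,Q_\varrho\rangle\|_F^2\le4\Gamma$.

The Gaussian Poincaré inequality, $\operatorname{Var}F\le\|\operatorname{Cov}\zeta\|_{\rm op}\,\mathbb E\|\nabla F\|_F^2$, now yields
$$\operatorname{Var}\langle X,Q_\varrho\rangle\le12\chi\sigma^2/\varrho^2=12\chi p/(m-p+1).$$
This proves (9) with $y_0=\mathbb E\langle X,Q_\varrho\rangle$.

(b) Take $k=\lfloor p/2\rfloor$, so that $q\in[\frac13,\frac12]$. Use the noise (5) and the loss
$$f(X)=\langle U_1-a\epsilon U_2,\ X\rangle.$$
Lemma 3 applies with $\vartheta\equiv\epsilon$ and $\mathbb E|N_i|=O(a)$, uniformly in the dimensions. So (6) holds for some $a=a(\epsilon)\le1$ independent of $m$ and $p$.

Fix $x_0\in(\alpha,\beta)$ with $x_0\ge(1-\delta/2)\beta$. By Lemma 2(iii), the set
$$\{X\in\mathcal B:\ x\ge x_0,\ |Y|\le C\epsilon\}$$
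is a trap for a suitable $C$ and all small $\epsilon$, again independently of the dimensions. On it, $f\ge(p-k)(x_0-O(\epsilon))$, while $\mathcal M_f(\beta)=\beta(p-k+a\epsilon k)$. For small $\epsilon$ this gives $f\ge(1-\delta)\mathcal M_f(\beta)$. Finally, the covariance of (5) has condition number at most $1+mp/a^6$. ∎
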